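\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}\newcommand{\cT}{\mathcal T}\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}\newcommand{\cD}{\mathcal D}\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Gap}{\mathrm{Gap}}\newcommand{\Reg}{\mathrm{Reg}}\newcommand{\Dev}{\mathrm{Dev}}
\allowdisplaybreaks

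\title{Multi-Agent RL without a Policy Class:\\ Square-Root Regret from Value Functions Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider model-free self-play in general-sum Markov games with general function approximation. The regret bound of Xiong, Liu, Wang and Yang for Nash, coarse correlated and correlated equilibria grows with the logarithm of the size of the policy class. When all Markov policies are allowed, this logarithm is at least of the order of the number of states. We remove it. Under Bellman completeness, we obtain regret $\tO(n^2d^2H^4R\sqrt{K\log N})$ against all deviations. Here $n$ is the number of agents, $H$ the horizon, $R$ the range of the returns, $K$ the number of episodes, $d$ the multi-agent Bellman eluder dimension and $N$ the covering number of the value class. The result covers every model-free family treated by those authors. Assuming only a two-sided decoupling coefficient, we obtain $\varepsilon^{-2}$ sample complexity and $K^{2/3}$ regret, again with no policy-class term.
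\end{abstract}

\tableofcontents

\section{Introduction}
In multi-agent reinforcement learning (MARL), function approximation is meant to make the cost of learning independent of the number of states. For one agent, a Bellman complete class of value functions with small Bellman eluder (BE) dimension is enough for $\sqrt K$ regret \cite{JLM}. The policy class plays no role, because only greedy policies need to be considered.

For general-sum Markov games (MGs), the most general model-free result we know is the main theorem of Xiong, Liu, Wang and Yang \cite{XLWY}. Their algorithm MAMEX solves a normal-form game over a class $\Pi^{\rm pur}$ of policies. For Nash equilibrium (NE), coarse correlated equilibrium (CCE) and correlated equilibrium (CE), its regret is
\begin{equation}\label{eq:old}
\tO\Big(nHR^2\sqrt K\,\log\big(\cN_\cF\,|\Pi^{\rm pur}|/\delta\big)+nd_{\rm MADC}\sqrt K+nd_{\rm MADC}H\Big),
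\end{equation}
where $\cN_\cF$ is a covering number and $d_{\rm MADC}$ is their multi-agent decoupling coefficient (MADC). The guarantee concerns only deviations in $\Pi^{\rm pur}$. To rule out all deviations, one includes all Markov policies, and then $\log|\Pi^{\rm pur}|\ge|\cS|\log|\cA|$. The bound is then vacuous once $|\cS|\gtrsim\sqrt K$.

The familiar remedies each meet an obstacle. A small class of greedy policies is not closed under best responses. An exploration bonus takes the value function out of the class, where completeness no longer applies. Finally, one can test a candidate equilibrium by playing a best response to it \cite{JLY,HLWY}, but the policy executed in such a test may be far from equilibrium. This leads to the following question.

\begin{center}
\emph{Does value function approximation alone give $\sqrt K$ equilibrium regret in general-sum MGs,\\ when every deviation is allowed and every executed policy is charged?}
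\end{center}

We show that it does whenever the multi-agent BE dimension of \cite{XLWY} is small. That dimension is the minimum of two quantities, one defined by the distributions that policies induce and one by point masses. They require different ideas.
\begin{itemize}
\item[(i)] In the first case, a few Bellman residuals dominate all the statistically plausible ones. We build an equilibrium that is robust to these few residuals. Its bonus can be backed up through the value class, so the equilibrium has a short description. The learner only has to search the policies with such descriptions.
\item[(ii)] In the second case, each agent keeps all of its plausible best-response $Q$-functions, and the agents play an equilibrium of the upper envelopes. The envelopes are never backed up. Replaying earlier policies gives fresh data, so no union bound over policies is needed.
\end{itemize}

\noindent\textbf{Our Contributions.} There are two results.

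$\bullet$ Theorem~\ref{thm:main} gives $\sqrt K$ regret for NE, CCE and CE with no dependence on the number of policies, states or actions. It applies to low BE dimension, low eluder dimension, bilinear classes and linear Bellman complete games. These include all the model-free families for which \cite{XLWY} bound the MADC. To our knowledge, no such bound was known under Bellman completeness.

$\bullet$ Theorem~\ref{thm:madc} assumes only a two-sided version of the MADC. It finds an $\varepsilon$-NE in $\tO(\varepsilon^{-2})$ episodes and has $K^{2/3}$ regret, also without a policy-class term. We do not obtain $\sqrt K$ regret at this level of generality.

\section{Related Work}
\paragraph{Markov Games}
Square-root self-play regret is known for tabular games \cite{LYBJ}, zero-sum linear MGs \cite{XCWY} and general-sum linear MGs \cite{CK}. Li, Di, Zhao and Gu \cite{LDZG} recently attained the minimax rate for zero-sum linear MGs. In a linear MG, the backup of \emph{every} bounded function is linear. This is much stronger than Bellman completeness, and it is what allows bonuses there. Single-agent work on pointwise optimism \cite{WSY,LWGJS} uses a similar closure assumption.

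\paragraph{MARL with Function Approximation}
For zero-sum games, \cite{JLY,HLWY} obtain guarantees for general value classes. They control one player's suboptimality while the other player explores. For general-sum games, the methods of \cite{FFGR,YDXC} need a class of models, and \cite{Ni} treats low-rank transitions. The decentralized algorithms of \cite{WLBJ,CZD,DCD} give sample complexities for CCE or CE under assumptions on marginal value functions. Among these works and \cite{XLWY}, only the last bounds the Nash regret of the executed policies for general value classes.

\paragraph{Techniques from Earlier Work}
Our confidence sets are those of \cite{JLM}. Estimating a gap by an optimistic best response and a pessimistic evaluation follows \cite{JLY,ZBJ}, and trading a gap against information is in the spirit of \cite{FFGR}. Rounding payoffs before solving a stage game comes from \cite{XCWY}. Golowich and Moitra \cite{GM} designed bonuses that can be backed up under linear Bellman completeness. Our bonus is different but has the same purpose. Acting on a maximum of $Q$-functions is the generalized policy improvement of \cite{Bar}. Policy replay appears in \cite{WLBJ,CZD}, separate data for each step in \cite{LWGJS}, and regret balancing in \cite{APP}.

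\section{Models and Preliminaries}
\subsection{Notation}
We fix the number of episodes $K\ge\max\{H,2\}$ and put $\Lambda=\lceil\log_2(RK)\rceil$. The symbol $\tO$ hides absolute constants and powers of $\log(nHK)$. For a measure $\mu$, we write $\mu(e)=\int e\,d\mu$.

\subsection{Markov Games}
There are $n$ agents, a countable state space $\cS$, and a finite joint action space $\cA=\cA_1\times\dots\times\cA_n$. The transition kernels $\PP_1,\dots,\PP_H$ are unknown. As in MAMEX, the initial distribution $\rho$ and the rewards $r_h^i$ are known. The return $\sum_hr_h^i$ of each agent lies in $[0,R]$, where $1\le R\le H$.

A \emph{rule} is a map $p:\cS\to\Delta(\cA)$. It is a \emph{product rule} if every $p(\cdot|s)$ is a product over the agents. We write
\[
f(s,p)=\sum_ap(a|s)f(s,a),\qquad f(\rho,p)=\EE_{s\sim\rho}f(s,p).
\]
A \emph{policy} $\pi$ is a sequence of $H$ rules, and $\Pi$ is the set of all policies made of product rules. At step $H+1$, all policies use one dummy rule. For a function $e$ attached to step $h$, $\EE_\pi e$ denotes the expectation of $e(s_h,a_h)$ under $\pi$. The expected return and the $Q$-functions of agent $i$ are $V^{i,\pi}$ and $Q_h^{i,\pi}$.

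\begin{definition}[Regret]
For $\pi\in\Pi$, let $\Dev_i(\pi)\subseteq\Pi$ consist of the policies that differ from $\pi$ only in the factors of agent $i$. If $\pi^k\in\Pi$ is executed in episode $k$, set
\[
\Gap_i(\pi)=\max_{\nu\in\Dev_i(\pi)}V^{i,\nu}-V^{i,\pi},\qquad \Reg(K)=\sum_{k=1}^K\sum_{i=1}^n\Gap_i(\pi^k).
\]
We call $\pi$ an $\varepsilon$-NE if $\max_i\Gap_i(\pi)\le\varepsilon$.
\end{definition}

This is the setting of \cite{XLWY} with $\Pi^{\rm pur}=\Pi$. Each $\pi^k$ is a pure joint policy in their terminology, so their NE-, CCE- and CE-regrets all equal $\Reg(K)$. An agent facing Markov opponents is in an MDP, so history-dependent deviations gain no more than $\Gap_i$.

\subsection{Function Approximation}
The learner has nonempty classes $\cF_h^i$ of functions $\cS\times\cA\to[0,R]$, with $\cF_{H+1}^i=\{0\}$. (The proofs use only that the returns and these functions lie in one interval of length $R$.) For a rule $p$, let
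\[
\cT_h^{i,p}g=r_h^i+\PP_h[g(\cdot,p)].
\]
\begin{assumption}[Completeness]\label{as:complete}
For all $i$ and $h$, all $g\in\cF_{h+1}^i$ and all product rules $p$, we have $\cT_h^{i,p}g\in\cF_h^i$.
\end{assumption}
This is the model-free realizability and completeness assumption of \cite{XLWY} for $\Pi^{\rm pur}=\Pi$. It extends automatically to \emph{all} rules. Indeed, the product distributions form a connected set containing the point masses. By the intermediate value theorem, for any $g$ and any rule $p$ there is a product rule $p'$ with $g(\cdot,p')=g(\cdot,p)$. For the same reason, the residual class
\[
\cE_h^i=\{f-\cT_h^{i,p}g:\ f\in\cF_h^i,\ g\in\cF_{h+1}^i,\ p\text{ a rule}\}
\]
is unchanged if $p$ is restricted to product rules.

\medskip\noindent\textbf{Covering Number.}
Fix a smallest $1/K$-cover $\cN_h^i\subseteq\cF_h^i$ in the supremum norm, and let $N\ge2$ bound the sizes of these covers. For $f\in\cF_h^i$, let $\lfloor f\rceil$ be a nearest point of $\cN_h^i$. The \emph{rounded backup} is $\hT_h^{i,p}g=\lfloor\cT_h^{i,p}g\rceil$.

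\begin{definition}[Multi-Agent BE Dimension \cite{JLM,XLWY}]
Let $\cE$ be a function class and $\cM$ a family of distributions. Pairs $(\mu_j,e_j)\in\cM\times\cE$ form an \emph{$\alpha$-independent sequence} if
\[
\sum_{l<j}\mu_l(e_j)^2\le\alpha^2<\mu_j(e_j)^2\quad\text{for every }j.
\]
Let $\dim(\cE,\cM)$ be the greatest length of such a sequence with $\alpha\ge1/K$, or $1$ if there is none. Let $\cM_{\Pi,h}$ be the laws of $(s_h,a_h)$ under policies in $\Pi$, and let $\cM_\Delta$ be the point masses. Put
\[
d_\Pi=\max_{i,h}\dim(\cE_h^i,\cM_{\Pi,h}),\qquad d_\Delta=\max_{i,h}\dim(\cE_h^i,\cM_\Delta).
\]
The multi-agent BE dimension is $d_{\rm BE}=\min\{d_\Pi,d_\Delta\}$.
\end{definition}
We also use $\bar d_\Delta=\max_h\dim(\bigcup_i\cE_h^i,\cM_\Delta)$. A subsequence of an independent sequence is independent, so $\bar d_\Delta\le nd_\Delta$.

\begin{definition}[Two-Sided MADC]\label{def:madc}
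Let $d_\pm\ge1$ be the least number such that, for all $i$, $\mu>0$, $T\le K$, $f^k\in\prod_h\cF_h^i$ and $\sigma^k\in\Pi$,
\[
\sum_{k\le T}\big|f_1^k(\rho,\sigma_1^k)-V^{i,\sigma^k}\big|\le\frac1\mu\sum_{k\le T}\sum_{u<k}\sum_{h\le H}\EE_{\sigma^u}\Big[\big(f_h^k-\cT_h^{i,\sigma_{h+1}^k}f_{h+1}^k\big)^2\Big]+\mu d_\pm+6d_\pm H.
\]
\end{definition}
Without the absolute values, this is the model-free MADC of \cite{XLWY}. We keep their terms \emph{prediction error} for the differences on the left and \emph{training error} for the squared residuals on the right.

\section{Algorithm and Results}
\subsection{Algorithm}
We describe a procedure for $d_\Pi$, a procedure for $d_\Delta$, and a way to combine them. A third procedure handles $d_\pm$.

For a collection $\cD$ of step-$h$ transitions $(s,a,s')$ and a function $v$ on $\cS$, define
\[
L_h^i(f,v;\cD)=\sum_{\cD}\big(f(s,a)-r_h^i(s,a)-v(s')\big)^2-\min_{f'\in\cN_h^i}\sum_{\cD}\big(f'(s,a)-r_h^i(s,a)-v(s')\big)^2.
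\]
Each procedure uses a threshold $\beta=4R^2\iota$, with its own $\iota$. For a product rule $p$, let $p[i,g]$ be the product rule obtained by replacing the factor of agent $i$, at each $s$, by a best response for the payoff $g(s,\cdot)$. Ties are broken in a fixed way.

\medskip\noindent\textbf{A Small Family of Rules.}
Given an integer $d\ge1$, put $M=2d\Lambda H$. A \emph{seed} at step $h$ specifies, for each agent $i$,
\begin{itemize}
\item a function $x^i$ that is a sum of at most $25MH$ elements of $\cN_h^i\cup(-\cN_h^i)$, with repetitions allowed;
\item functions $q_1^i,\dots,q_M^i\in\cN_h^i-\cN_h^i$.
\end{itemize}
To each seed we assign one product rule $p$ such that, for every $s$, the distribution $p(\cdot|s)$ is an NE for the payoffs
\begin{equation}\label{eq:stage}
a\longmapsto x^i(s,a)+3\sum_{j=1}^M\big|q_j^i(s,a)-q_j^i(s,p)\big|.
\end{equation}
These payoffs depend continuously on $p(\cdot|s)$. The best-response correspondence therefore has a closed graph and nonempty convex values, and Kakutani's theorem gives such a $p$. Let $\cP_h$ be the set of assigned rules.

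The \emph{tilt} of $p$ towards $q$ is the rule
\[
p\{q\}(a|s)=p(a|s)\big(1+\chi(s,a)-\chi(s,p)\big),\qquad\chi(s,a)=\mathbf 1\{q(s,a)>q(s,p)\}.
\]
The mean of the positive part of a centered variable is half its mean absolute value. Hence
\begin{equation}\label{eq:tilt}
p\{q\}\le2p,\qquad q(s,p\{q\})-q(s,p)=\tfrac12\,\EE_{a\sim p(\cdot|s)}\big|q(s,a)-q(s,p)\big|.
\end{equation}
Let $\cP_h^+$ consist of all $p$, $p[i,g]$ and $p\{q\}$ with $p\in\cP_h$, $i\le n$, $g\in\cN_h^i$ and $q\in\cN_h^i-\cN_h^i$. Let $\cP^+_{H+1}$ contain only the dummy rule, and put $\cP=\prod_h\cP_h$ and $\cP^+=\prod_h\cP_h^+$. None of these sets depends on the data. There are at most $((2N+1)^{25MH}N^{2M})^n$ seeds at each step, so
\begin{equation}\label{eq:iota}
\iota:=\log\big(nHN^2\max_h|\cP_h^+|/\delta\big)=O\big(nMH\log N+\log(1/\delta)\big).
\end{equation}

\noindent\textbf{Policy Evaluation.}
Fix an agent $i$, and let $\cD_h$ hold the step-$h$ transitions seen so far. A triple $(f,g,p)\in\cN_h^i\times\cN_{h+1}^i\times\cP_{h+1}^+$ is \emph{plausible} if $L_h^i(f,g(\cdot,p);\cD_h)\le\beta$. Its \emph{residual} is $f-\cT_h^{i,p}g$.

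For $\sigma\in\cP^+$, a \emph{$\sigma$-chain of length} $t\le H$ is a sequence $(f_1,\dots,f_{t+1})$ such that $(f_h,f_{h+1},\sigma_{h+1})$ is plausible for every $h\le t$. Its \emph{value} is $f_1(\rho,\sigma_1)$ and its \emph{end} is $f_{t+1}$. It is \emph{full} if $t=H$. We say that $\sigma$ is \emph{$t$-close} to $\pi$ if $\sigma_h\le2\pi_h$ for all $h\le t$, and $\sigma_h\ne\pi_h$ for at most one $h\le t$. For $\pi\in\cP$, define:
\begin{itemize}
\item $\underline V^i(\pi)$, the least value of a full $\pi$-chain;
\item $\overline V^i(\pi)$, the greatest value of a sequence $g$ that is a full chain for the policy $(\pi_h[i,g_h])_h$;
\item the \emph{estimated gap} $\Gamma^i(\pi)=\overline V^i(\pi)-\underline V^i(\pi)$;
\item the \emph{width} $w^i(\pi)$, the greatest difference in value between two $\sigma$-chains with the same length $t$ and the same end, over all $t$ and all $\sigma\in\cP^+$ that are $t$-close to $\pi$.
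\end{itemize}

Algorithm~\ref{alg:gmw} plays a policy whose estimated gap is accounted for by its width. Such a policy is either close to equilibrium or informative. The algorithm also reports a bound on the regret of each episode. If a required chain does not exist, it plays arbitrarily and reports $nR$.

\begin{algorithm}[ht]
\caption{Gap-Minus-Width}\label{alg:gmw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d$ and $\delta$. Take $\iota$ from \eqref{eq:iota}.
\FOR{$k=1,\dots,K$}
\STATE Choose $\pi^k\in\cP$ to minimize $\max_i\{\Gamma^i(\pi)-16MH\,w^i(\pi)\}$.
\STATE Report $\min\{nR,\ \sum_i\Gamma^i(\pi^k)+2nH/K\}$.
\STATE Play $\pi^k$ and add its transitions to $\cD_1,\dots,\cD_H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Envelopes and Replay.}
Algorithm~\ref{alg:env} works in phases. It keeps a policy until the observed returns fall clearly below the predicted ones. A \emph{block} is one run of a policy in line 4 or line 8. The procedure halts after $K$ episodes in total, and replayed episodes count towards the regret. In the $t$-th episode of any block it reports $\min\{nR,\ 2n\lambda/\sqrt t+nH/K\}$.

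\begin{algorithm}[ht]
\caption{Envelope-with-Replay}\label{alg:env}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta$. Put $\iota=\log(3nHN^2K^2/\delta)$, $\lambda=17\sqrt{H\Lambda\beta}$ and $G_{H+1}^i=\{0\}$.
\FOR{phase $j=1,2,\dots$}
\FOR{$h=H,\dots,1$}
\STATE For each $l<j$, play $\pi^l$ for $T_l$ new episodes. Let $\cD_h$ hold just their step-$h$ transitions.
\STATE For each $i$, let $G_h^i$ be the set of $f\in\cN_h^i$ such that $L_h^i\big(f,g(\cdot,\pi_{h+1}^j[i,g]);\cD_h\big)\le\beta$ for some $g\in G_{h+1}^i$.
\STATE Put $\overline Q_h^i(s,a)=\max_{f\in G_h^i}f(s,a)$. Let $\pi_h^j(\cdot|s)$ be an NE of $(\overline Q_h^i(s,\cdot))_i$, and put $U_h^i(s)=\overline Q_h^i(s,\pi_h^j)$.
\ENDFOR
\STATE Play $\pi^j$ repeatedly, recording $X_t^i=U_1^i(s_1)-\sum_hr_h^i(s_h,a_h)$ in the $t$-th episode. Stop at the first $T$ with $\max_i\sum_{t\le T}X_t^i\ge\lambda\sqrt T$, and set $T_j=T$.
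\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The Combined Algorithm.}
Keep one copy of Algorithm~\ref{alg:env}, and one copy of Algorithm~\ref{alg:gmw} for each power of two $d\le2K$. Each copy uses only its own data, and $\delta$ is split equally among the copies. In every episode, advance the copy whose reports so far have the smallest sum. No knowledge of any dimension is needed.

\medskip\noindent\textbf{The Hybrid Exploiter.}
Here we use smaller families. Let $\cP_h$ contain one statewise NE for each tuple $(f_h^i)_i\in\prod_i\cN_h^i$, and let $\cP_h^+$ add the rules $p[i,g]$. Define $\iota$ by the first expression in \eqref{eq:iota}, so that $\iota=O(n\log(HN/\delta))$. Chains and estimated gaps are as above. A \emph{round} has three steps.
\begin{enumerate}
\item Choose $(f_h^i)_{i,h}$, with statewise equilibria $\pi=(\pi_h)_h$, so that every $f^i$ is a full $\pi$-chain.
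\item Choose $i$ maximizing $\Gamma^i(\pi)$, and let $\nu\in\Dev_i(\pi)$ be the policy attaining $\overline V^i(\pi)$.
\item Play each hybrid $\sigma^{(h)}=(\nu_1,\dots,\nu_h,\pi_{h+1},\dots,\pi_H)$, $0\le h\le H$, once.
\end{enumerate}
The output is the $\pi$ of the round in which $\max_i\Gamma^i(\pi)$ was smallest.

\subsection{Theoretical Results}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:complete}, with probability at least $1-\delta$, the combined algorithm satisfies
\[
\Reg(K)\le\tO\Big(\min\big\{n^{3/2}d_\Pi^2H^4,\ n\bar d_\Delta H^2\big\}\,R\sqrt{K\log(N/\delta)}\Big).
\]
In particular, its NE-, CCE- and CE-regrets are $\tO\big(n^2d_{\rm BE}^2H^4R\sqrt{K\log(N/\delta)}\big)$.
\end{theorem}
\begin{proof}See \S\ref{app:gmw}--\S\ref{app:main}.\end{proof}

Under the same hypotheses, \cite{XLWY} obtain \eqref{eq:old} with $d_{\rm MADC}=\tO(Hd_{\rm BE})$. That bound contains the term $nHR^2|\cS|\sqrt K\log|\cA|$, and tuning its regularization parameter still leaves a factor $\sqrt{|\cS|}$. Theorem~\ref{thm:main} holds even when $\cS$ is infinite. Its powers of $n$, $d_{\rm BE}$ and $H$ are larger, so \eqref{eq:old} can be better for small games.

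\begin{theorem}\label{thm:madc}
Under Assumption~\ref{as:complete}, run the hybrid exploiter for $T$ rounds, using $K_0=(H+1)T\le K$ episodes. With probability at least $1-\delta$, its output $\widehat\pi\in\Pi$ satisfies
\[
\max_i\Gap_i(\widehat\pi)\le\tO\bigg(nH^2R\sqrt{\frac{d_\pm\log(N/\delta)}{K_0}}+\frac{nd_\pm H^3}{K_0}\bigg).
\]
For a suitable $T$ depending on $d_\pm$, playing $\widehat\pi$ in the remaining episodes gives
\[
\Reg(K)\le\tO\Big(nR\,\big(n^2d_\pm H^4\log(N/\delta)\big)^{1/3}K^{2/3}\Big).
\]
\end{theorem}
\begin{proof}See \S\ref{app:madc}.\end{proof}

Thus $\tO(n^2d_\pm H^4R^2\log(N/\delta)/\varepsilon^2)$ episodes suffice for an $\varepsilon$-NE when $\varepsilon\le R$. The sample complexity that follows from \eqref{eq:old} is quadratic in $\log|\Pi^{\rm pur}|$.

\section{Relationships with Tractable RL Problems}
We now apply Theorem~\ref{thm:main} to the other model-free families of \cite{XLWY}, always under Assumption~\ref{as:complete}.

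\begin{example}[Low Eluder Dimension]
Completeness gives $\cE_h^i\subseteq\cF_h^i-\cF_h^i$. If each $\cF_h^i$ has eluder dimension \cite{RV} at most $d_{\rm E}$ at scale $1/K$, then $\bar d_\Delta\le nd_{\rm E}$. The regret is $\tO(n^2d_{\rm E}H^2R\sqrt{K\log(N/\delta)})$. If the agents share one class, then $n^2$ improves to $n$.
\end{example}

\begin{example}[Linear Bellman Complete MGs]
Suppose that $\cF_h^i\subseteq\{\phi_h^\top\theta:\theta\in\mathbb R^d,\ \|\theta\|_2\le B\}$ and $\|\phi_h\|_2\le1$. Then $\bar d_\Delta$ and $\log N$ are $O(d\log(2+BK))$, by \cite{RV} and a volume bound. Up to logarithms, the regret is $nd^{3/2}H^2R\sqrt K$. For the subclass of zero-sum linear MGs, the rates of \cite{XCWY,LDZG} are sharper.
\end{example}

\noindent\textbf{Multi-Agent Bilinear Classes.}
In a multi-agent bilinear class \cite{Du,XLWY}, there are maps $X_h$ from $\Pi$ to the unit ball of a Hilbert space with the following property. Each $e\in\cE_h^i$ has a vector $W_e$ with $\|W_e\|\le2B_W$ and $|\EE_\pi e|=|\langle W_e,X_h(\pi)\rangle|$ for all $\pi\in\Pi$. Define the information gain
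\[
\gamma=\max_h\sup_{\pi^1,\dots,\pi^K\in\Pi}\log\det\Big(I+(2B_WK)^2\sum_kX_h(\pi^k)X_h(\pi^k)^\top\Big).
\]
\begin{theorem}\label{thm:bilinear}
In a multi-agent bilinear class, with probability at least $1-\delta$, the combined algorithm has regret $\tO(n^{3/2}(1+\gamma)^2H^4R\sqrt{K\log(N/\delta)})$.
\end{theorem}
\begin{proof}See \S\ref{app:bilinear}.\end{proof}

\noindent\textbf{The Role of the Policy Class.}
A better analysis of MAMEX as stated could not remove $\log|\Pi^{\rm pur}|$. Take $n=1$, $H=2$ and $\cA=\{0,1\}$. Let $s_2$ be uniform on $2K$ states, with $r_1=0$ and $r_2(s,a)=a$. Let $\cF_1$ be the constants in $[0,1]$ and $\cF_2=\{r_2\}$. Then $d_{\rm BE}=1$ and $N=O(K)$. The policy that plays $1$ only at previously visited states attains the largest MAMEX payoff, so the equilibrium oracle may return it in every episode. Its gap is at least $1/2$.

Nor can the term be removed for every restricted policy class. In the same example, let $s_2=(x,y)\in\{1,\dots,m\}\times\{0,1\}$ have an unknown law, let $r_2=\mathbf 1\{a=y\}$, and allow only the $2^m$ policies that choose $a$ from $x$. This is agnostic classification. Its minimax expected excess risk from $k\gtrsim m$ samples is $\Omega(\sqrt{m/k})$ \cite{DL}, so the regret is $\Omega(\sqrt{mK})$ for $K\gtrsim m$.

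\section{Conclusion}
Under Bellman completeness and low multi-agent BE dimension, self-play attains $\sqrt K$ equilibrium regret against all deviations, with no policy-class term. Our results concern the model-free half of the theorem of \cite{XLWY}; its model-based half has no such term. The algorithms are not computationally efficient, and we do not claim that the polynomial factors are optimal. Whether a decoupling condition alone gives $\sqrt K$ regret without $\log|\Pi^{\rm pur}|$ remains open.

\appendix
\section{Proof of Main Results}
We use two elementary facts throughout, omitting the agent index on $r$ and $\cT$. First, for any policy $\sigma$ and functions $f_1,\dots,f_{t+1}$ with residuals $e_h=f_h-\cT_h^{\sigma_{h+1}}f_{h+1}$, telescoping gives
\begin{equation}\label{eq:tel}
f_1(\rho,\sigma_1)=\EE_\sigma\Big[\sum_{h\le t}r_h+f_{t+1}(s_{t+1},\sigma_{t+1})\Big]+\sum_{h\le t}\EE_\sigma e_h.
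\end{equation}
Second, for $\pi\in\Pi$ define the \emph{rounded best-response sequence} by $g_{H+1}=0$ and $g_h=\hT_h^{\pi_{h+1}[i,g_{h+1}]}g_{h+1}$. For $\nu\in\Dev_i(\pi)$ we have $g_h(s,\nu_h)\le g_h(s,\pi_h[i,g_h])$. Backward induction then gives $Q_h^{i,\nu}\le g_h+(H-h+1)/K$, so
\begin{equation}\label{eq:vi}
\max_{\nu\in\Dev_i(\pi)}V^{i,\nu}\le g_1(\rho,\pi_1[i,g_1])+H/K.
\end{equation}
We also need a standard least-squares estimate.

\begin{lemma}[Concentration]\label{lem:conc}
Fix $i$, $h$, $g\in\cF_{h+1}^i$, a rule $p$ and $\iota\ge1$. Put $v=g(\cdot,p)$ and $\beta=4R^2\iota$. Let policies $\pi^1,\pi^2,\dots$ be chosen adaptively, and let $\cD^T$ hold the step-$h$ transitions of the first $T$ episodes. With probability at least $1-N\exp(-\iota)$, for all $T\le K$:
\begin{itemize}
\item[(a)] $L_h^i(\hT_h^{i,p}g,v;\cD^T)\le\beta$;
\item[(b)] every $f\in\cN_h^i$ with $L_h^i(f,v;\cD^T)\le\beta$ satisfies $\sum_{k\le T}\EE_{\pi^k}[(f-\cT_h^{i,p}g)^2]\le8\beta$.
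\end{itemize}
\end{lemma}
\begin{proof}See \S\ref{app:conc}.\end{proof}

Call a report \emph{valid} if it is at least $\sum_i\Gap_i(\pi)$, where $\pi$ is the policy played in that episode.

\subsection{Analysis of Algorithm~\ref{alg:gmw}}\label{app:gmw}
The main step is the following deterministic lemma. It gives a policy in $\cP$ for which the effect of a few given residuals on any deviation is controlled by their effect close to the policy itself.

\begin{lemma}[Robust Equilibrium]\label{lem:robust}
For each agent $i$, let $e_1^i,\dots,e_M^i$ be given, with each $e_j^i$ in $\cE_t^i$ for some step $t$. There is $\pi\in\cP$ such that, for every $i$ and every $\nu\in\Dev_i(\pi)$,
\[
V^{i,\nu}-V^{i,\pi}+3\sum_{j=1}^M|\EE_\nu e_j^i|\le15MH\,\omega_i+86MH^2/K.
\]
Here $\omega_i$ is the maximum of $|\EE_\sigma e_j^i|$ over all $j$ and all $\sigma\in\cP^+$ that are $H$-close to $\pi$.
\end{lemma}
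\begin{proof}See \S\ref{app:robust}.\end{proof}

\begin{proposition}\label{prop:gmw}
For any input $d$, with probability at least $1-\delta$, all reports of Algorithm~\ref{alg:gmw} are valid. If $d\ge d_\Pi$, then on the same event their sum is $\tO(n^{3/2}d^2H^4R\sqrt{K\log(N/\delta)})$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:conc} to all $i$, $h$, $g\in\cN_{h+1}^i$ and $p\in\cP_{h+1}^+$. By \eqref{eq:iota}, with probability at least $1-\delta$, the following hold before every episode $k$:
\begin{itemize}
\item[(E1)] every such triple $(\hT_h^{i,p}g,g,p)$ is plausible;
\item[(E2)] the residual $e$ of every plausible triple satisfies $\sum_{u<k}\EE_{\pi^u}[e^2]\le8\beta$.
\end{itemize}
We work on this event.

\paragraph{Step 1: Validity.}
Let $\pi\in\cP$. By (E1), repeated rounded backups under $\pi$ form a full $\pi$-chain. Hence $\underline V^i(\pi)\le V^{i,\pi}+H/K$ by \eqref{eq:tel}. By (E1) again, the rounded best-response sequence is admissible in the definition of $\overline V^i(\pi)$. With \eqref{eq:vi}, this gives
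\begin{equation}\label{eq:valid}
\Gap_i(\pi)\le\Gamma^i(\pi)+2H/K.
\end{equation}
Since gaps are at most $R$, the reports are valid. From now on, assume $d\ge d_\Pi$.

\paragraph{Step 2: The width controls plausible residuals.}
Fix an episode, and let $\cC_t^i\subseteq\cE_t^i$ be the set of residuals of the plausible triples at step $t$. We claim that
\begin{equation}\label{eq:width}
|\EE_\sigma e|\le w^i(\pi)+2H/K\qquad\text{if }e\in\cC_t^i\text{ and }\sigma\in\cP^+\text{ is $t$-close to }\pi.
\end{equation}
Let $e$ come from $(f,g,p)$. Replace $\sigma_{t+1}$ by $p$, which affects neither $\EE_\sigma e$ nor $t$-closeness. Form two sequences of length $t$ with end $g$. The first has $f$ at step $t$ and rounded backups under $\sigma$ at all earlier steps. The second has rounded backups at every step. Both are $\sigma$-chains by (E1). By \eqref{eq:tel}, the difference of their values is within $2H/K$ of $\EE_\sigma e$. This proves \eqref{eq:width}.

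\paragraph{Step 3: Some policy has a small objective.}
Apply Lemma~\ref{lem:span} to each $\cC_t^i$ with the family $\cM_{\Pi,t}$. Over all steps, this selects at most $M$ residuals for agent $i$. Pad the list to $e_1^i,\dots,e_M^i$ with arbitrary members of $\bigcup_t\cC_t^i$. Let $\pi\in\cP$ be given by Lemma~\ref{lem:robust}. By \eqref{eq:width}, $\omega_i\le w^i(\pi)+2H/K$.

By \eqref{eq:tel}, there are $\nu\in\Dev_i(\pi)$ and $\tilde e_t\in\cC_t^i$ such that
\[
\overline V^i(\pi)=V^{i,\nu}+\sum_t\EE_\nu\tilde e_t\le V^{i,\nu}+H/K+3\sum_j|\EE_\nu e_j^i|,
\]
where the inequality is Lemma~\ref{lem:span}. Also, \eqref{eq:tel} and \eqref{eq:width} with $\sigma=\pi$ give $\underline V^i(\pi)\ge V^{i,\pi}-H(w^i(\pi)+2H/K)$. Lemma~\ref{lem:robust} now yields, for all $i$,
\[
\Gamma^i(\pi)\le16MH\big(w^i(\pi)+2H/K\big)+87MH^2/K.
\]
This $\pi$ depends on the unknown model, but it belongs to the set over which the algorithm minimizes. Marking the episode by a subscript, we conclude that
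\begin{equation}\label{eq:choice}
\Gamma_k^i(\pi^k)\le16MH\,w_k^i(\pi^k)+119MH^2/K\qquad\text{for all $i$ and $k$.}
\end{equation}

\paragraph{Step 4: Summing the widths.}
Fix $i$. Let $w_k^i(\pi^k)$ be attained by two $\sigma^k$-chains of length $t_k$, with residuals $e_h^k$ and $\bar e_h^k$. The chains have the same end, so \eqref{eq:tel} gives
\[
w_k^i(\pi^k)=\sum_{h\le t_k}\EE_{\sigma^k}(e_h^k-\bar e_h^k).
\]
Fix $h$, and keep only the episodes with $t_k\ge h$. For each such episode $u$, closeness implies that the law of $(s_h,a_h)$ under $\sigma^u$ is at most twice its law under $\pi^u$. By (E2), $\sum_{u<k}\EE_{\sigma^u}[(e_h^k)^2]\le16\beta$ along these episodes, and likewise for $\bar e_h^k$. Applying Lemma~\ref{lem:sum} to each of the $2H$ sequences gives
\[
\sum_kw_k^i(\pi^k)\le2H\big(1+2dR+\log(RK)\sqrt{32d\beta K}\big).
\]
Insert this in \eqref{eq:choice} and sum over $i$. The reports total $\tO(ndH^3(dR+\sqrt{d\beta K}))$. Since $\beta=\tO(ndH^2R^2\log(N/\delta))$, the claim follows.
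\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:env}}
\begin{proposition}\label{prop:env}
With probability at least $1-\delta$, all reports of Algorithm~\ref{alg:env} are valid and their sum is $\tO(n\bar d_\Delta H^2R\sqrt{K\log(N/\delta)})$.
\end{proposition}
\begin{proof}
In phase $j$, the rule $\pi_{h+1}^j$ is fixed before $\cD_h$ is collected. Conditionally on the past, Lemma~\ref{lem:conc} therefore applies to each $g\in\cN_{h+1}^i$ with $p=\pi_{h+1}^j[i,g]$.

Conditionally on the history before line 8, the variables $X_t^i\in[-R,R]$ are i.i.d.\ in $t$, with mean $\Delta_j^i=\EE_{s\sim\rho}U_1^i(s)-V^{i,\pi^j}$. For fixed $T$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Big|\sum_{t\le T}X_t^i-T\Delta_j^i\Big|\le R\sqrt{2T\iota}\le\tfrac12\lambda\sqrt T
\end{equation}
with probability at least $1-2\exp(-\iota)$. There are at most $K$ phases, so all these events hold except with probability $(KnHN^2+2nK^2)\exp(-\iota)\le\delta$. Assume that they hold, and put $\Delta_j=\max_i\Delta_j^i$.

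\paragraph{Step 1: Validity.}
For $g\in G_h^i$, the definition of $\overline Q_h^i$ and the equilibrium property give
\begin{equation}\label{eq:env}
g(s,\pi_h^j[i,g])\le\overline Q_h^i(s,\pi_h^j[i,g])\le U_h^i(s).
\end{equation}
This also holds at $h=H+1$, with $U_{H+1}^i=0$. By Lemma~\ref{lem:conc}(a) and backward induction, the rounded best-response sequence for $\pi^j$ satisfies $g_h\in G_h^i$ for all $h$. Thus \eqref{eq:vi} and \eqref{eq:env} give $\Gap_i(\pi^j)\le\Delta_j+H/K$.

Suppose that line 8 reaches its $T$-th episode. It did not stop earlier, so $\sum_{t\le T}X_t^i\le\lambda\sqrt{T-1}+R$ for every $i$. By \eqref{eq:hoef} and $R\le\lambda/2$, we get $\Delta_j\le2\lambda/\sqrt T$. A replay block of $\pi^j$ has at most $T_j$ episodes, so the same inequality covers it. Hence all reports are valid.

\paragraph{Step 2: Every completed phase is informative.}
If phase $j$ is completed, the stopping rule and \eqref{eq:hoef} give
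\begin{equation}\label{eq:lower}
\Delta_j\ge\lambda/(2\sqrt{T_j}).
\end{equation}
Work on $\{1,\dots,H\}\times\cS\times\cA$. Extend each function in $\cE_h^i$ by zero to the other steps, and let $\cE$ be the union of these classes over $i$ and $h$. Splitting an independent sequence by step shows that $\dim(\cE,\cM_\Delta)\le H\bar d_\Delta$. Define
\[
\mu_j(h,s,a)=T_j\Pr\nolimits_{\pi^j}(s_h=s,a_h=a),\qquad b_j(z)=\sup\Big\{|e(z)|:e\in\cE,\ \sum_{l<j}\mu_l(e^2)\le8\beta\Big\}.
\]
Fix $(h,s,a)$. Let $f\in G_h^i$ attain $\overline Q_h^i(s,a)$, and let $g\in G_{h+1}^i$ witness its membership. By Lemma~\ref{lem:conc}(b), the residual $f-\cT_h^{\pi_{h+1}^j[i,g]}g$ is admissible in the definition of $b_j$. Applying \eqref{eq:env} to $g$ gives
\[
\overline Q_h^i(s,a)\le r_h^i(s,a)+(\PP_hU_{h+1}^i)(s,a)+b_j(h,s,a).
\]
Take expectations under $\pi^j$ and telescope to get $\Delta_j\le\mu_j(b_j)/T_j$. The mass of $\mu_j$ is $HT_j$, so Cauchy--Schwarz and \eqref{eq:lower} give
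\[
\mu_j(b_j^2)\ge T_j\Delta_j^2/H\ge\lambda^2/(4H)\ge72\Lambda\beta.
\]
Points with $b_j\le1/K$ contribute at most $HT_j/K^2\le1$. Therefore $\mu_j(b_j^2\mathbf 1\{b_j>1/K\})\ge64\Lambda\beta$. By Lemma~\ref{lem:count} with $B=8\beta$, the number $J$ of completed phases is at most $2H\bar d_\Delta\Lambda$.

\paragraph{Step 3: Summing over blocks.}
There are at most $H(J+1)^2$ blocks, and their lengths sum to $K$. In a block of length $T$, the reports total at most $4n\lambda\sqrt T+nHT/K$. By Cauchy--Schwarz, all reports total at most $4n\lambda(J+1)\sqrt{HK}+nH$. Substituting $\lambda$ and the bound on $J$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Generate an independent $K$-episode run for each copy in advance. The combined algorithm then reveals a prefix of each run. With probability at least $1-\delta$, Propositions~\ref{prop:gmw} and~\ref{prop:env} hold for all copies. In particular, every report is valid and lies in $[0,nR]$.

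Let $B^*$ be the smallest total of reports among the full runs. When a copy is advanced for the last time, its current total is the smallest of all, and hence at most $B^*$. Its final total is thus at most $B^*+nR$. There are $O(\log K)$ copies, so $\Reg(K)\le O(\log K)(B^*+nR)$.

Proposition~\ref{prop:env} gives the second term of the minimum. If $d_\Pi\le K$, some copy has $d_\Pi\le d\le2d_\Pi$, and Proposition~\ref{prop:gmw} gives the first term. If $d_\Pi>K$, the first term follows from $\Reg(K)\le nRK$. The last statement uses $\bar d_\Delta\le nd_\Delta$.\qed

\subsection{Proof of Theorem~\ref{thm:madc}}\label{app:madc}
As in \S\ref{app:gmw}, (E1), (E2) and \eqref{eq:valid} hold for the smaller families with probability at least $1-\delta$. The first step of a round is then feasible. Indeed, going backwards, take $f_h^i=\hT_h^{i,\pi_{h+1}}f_{h+1}^i$ and let $\pi_h$ be the statewise NE of $(f_h^i)_i$.

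Fix a round and omit the index of its chosen agent. Write
\[
\Gamma(\pi)=\big(\overline V(\pi)-V^\nu\big)+\big(V^\nu-V^\pi\big)+\big(V^\pi-\underline V(\pi)\big).
\]
Up to sign, the outer terms are prediction errors of full chains for $\nu=\sigma^{(H)}$ and $\pi=\sigma^{(0)}$.

For the middle term, note that $\sigma^{(h)}$ and $\sigma^{(h-1)}$ agree before step $h$ and follow $\pi$ after it. So their values differ by $\EE_{\sigma^{(h)}}Q_h^\pi-\EE_{\sigma^{(h-1)}}Q_h^\pi$. The equilibrium property of $\pi_h$ gives $\EE_{\sigma^{(h)}}f_h\le\EE_{\sigma^{(h-1)}}f_h$. Hence
\[
V^\nu-V^\pi\le\sum_{h=1}^H\ \sum_{c\in\{h-1,h\}}\big|\EE_{\sigma^{(c)}}(f_h-Q_h^\pi)\big|.
\]
Fix one summand and put $\sigma=\sigma^{(c)}$. Define $\tilde f_l=f_l$ for $l\ge h$, and $\tilde f_l=\cT_l^{\sigma_{l+1}}\tilde f_{l+1}$ for $l<h$. These functions lie in the classes $\cF_l$ by completeness, and \eqref{eq:tel} gives $\tilde f_1(\rho,\sigma_1)-V^\sigma=\EE_\sigma(f_h-Q_h^\pi)$. The residuals of $\tilde f$ for $\sigma$ vanish before step $h$. From step $h$ on, they are the residuals of the $\pi$-chain $f$.

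Thus $\Gamma(\pi)$ is at most a sum of $2H+2$ absolute prediction errors. Each concerns a policy played in this round. By (E2), each has training error at most $8H\beta$ over all earlier rounds.

Let $T_i$ be the number of rounds in which agent $i$ is chosen. For each $i$ and each of the $2H+2$ terms, apply Definition~\ref{def:madc} along those rounds and optimize over $\mu$. This gives
\[
\sum_{\text{rounds}}\max_i\Gamma^i(\pi)\le(2H+2)\sum_i\Big(2\sqrt{8H\beta d_\pm T_i}+6d_\pm H\Big)=O\Big(\sqrt{nH^3\beta d_\pm T}+nd_\pm H^2\Big).
\]
Divide by $T$, and use \eqref{eq:valid} and $\beta=O(nR^2\log(HN/\delta))$. This proves the first claim.

For the second, put $C=n^2d_\pm H^4\log(N/\delta)$ and $T=\lceil C^{1/3}K^{2/3}/(H+1)\rceil$, so that $K_0=\Theta(C^{1/3}K^{2/3})$. If $K_0>K$, the claim follows from $\Reg(K)\le nRK$. Otherwise $C\le K$, and
\[
\Reg(K)\le nRK_0+\tO\big(nRK(\sqrt{C/K_0}+C/K_0)\big)=\tO(nRC^{1/3}K^{2/3}).\qed
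\]

\section{Proof of Theorems and Lemmas}
\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
We construct the seeds backwards in $h$, for all agents at once, and let $\pi_h$ be the rule assigned to the seed at step $h$. We describe the part $(x_h,q_{1,h},\dots,q_{M,h})$ belonging to one agent and omit its index. Once $\pi_h$ is defined, put
\[
A_{j,h}(s,a)=q_{j,h}(s,a)-q_{j,h}(s,\pi_h),\qquad y_h(s)=x_h(s,\pi_h)+3\sum_j|A_{j,h}|(s,\pi_h),
\]
where $|A|(s,p)$ is the mean of $|A(s,\cdot)|$ under $p(\cdot|s)$. Set $y_{H+1}=0$.

\paragraph{The functions $q_{j,h}$.}
Let $t_j$ be the step of $e_j$. By completeness, $e_j=f-f'$ with $f,f'\in\cF_{t_j}$. Put $u_{j,t_j}=\lfloor f\rceil$ and $u'_{j,t_j}=\lfloor f'\rceil$. For $h<t_j$, put
\[
u_{j,h}=\hT_h^{\pi_{h+1}}u_{j,h+1},\qquad u'_{j,h}=\hT_h^{\pi_{h+1}}u'_{j,h+1}.
\]
Let $q_{j,h}=u_{j,h}-u'_{j,h}$ for $h\le t_j$, and $q_{j,h}=0$ for $h>t_j$. The rewards cancel in the differences, so for every $h\le H$,
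\begin{equation}\label{eq:q}
\big\|q_{j,h}-\mathbf 1\{h=t_j\}e_j-\PP_h[q_{j,h+1}(\cdot,\pi_{h+1})]\big\|_\infty\le2/K.
\end{equation}

\paragraph{The functions $x_h$.}
We maintain a representation
\[
y_{h+1}=\sum_c\epsilon_c\,g_c(\cdot,p_c),\qquad\epsilon_c\in\{\pm1\},\quad\sum_c\epsilon_c=1,\quad g_c\in\cN_{h+1},
\]
where the $p_c$ are rules and there are at most $1+24M(H-h)$ terms. For $h=H$ it consists of the single function $0$. Given the representation, define $x_h=\sum_c\epsilon_c\hT_h^{p_c}g_c$. This sum has at most $25MH$ terms, as a seed requires. Since the signs sum to one, the reward is counted once, and
\begin{equation}\label{eq:x}
\|x_h-r_h-\PP_hy_{h+1}\|_\infty\le25MH/K.
\end{equation}
The seed at step $h$, and hence $\pi_h$, is now defined. By \eqref{eq:tilt},
\[
y_h=x_h(\cdot,\pi_h)+6\sum_j\Big(q_{j,h}(\cdot,\pi_h\{q_{j,h}\})-q_{j,h}(\cdot,\pi_h)\Big).
\]
Each $q_{j,h}$ is a difference of two elements of $\cN_h$. So each $j$ adds at most $24$ signed terms, and their signs sum to zero. This gives the required representation of $y_h$ and completes the construction.

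\paragraph{The equilibrium inequality.}
Let $\nu\in\Dev_i(\pi)$. By \eqref{eq:stage},
\[
x_h(s,\nu_h)+3\sum_j|A_{j,h}|(s,\nu_h)\le y_h(s),
\]
with equality for $\nu=\pi$. Take expectations, use \eqref{eq:x}, and telescope, once under $\nu$ and once under $\pi$. This gives
\begin{equation}\label{eq:eqm}
V^\nu+3\sum_{j,h}\EE_\nu|A_{j,h}|-\frac{25MH^2}K\ \le\ \EE_{s\sim\rho}\,y_1(s)\ \le\ V^\pi+3\sum_{j,h}\EE_\pi|A_{j,h}|+\frac{25MH^2}K.
\end{equation}

\paragraph{From the bonuses to the residuals.}
For any policy $\sigma$,
\[
\sum_h\EE_\sigma A_{j,h}=\sum_h\EE_\sigma\big[q_{j,h}(s_h,a_h)-q_{j,h+1}(s_{h+1},\pi_{h+1})\big]-q_{j,1}(\rho,\pi_1).
\]
By \eqref{eq:q}, the right side is within $2H/K$ of $\EE_\sigma e_j-q_{j,1}(\rho,\pi_1)$. For $\sigma=\pi$, the left side is zero. Subtracting the two cases gives
\begin{equation}\label{eq:pdl}
\Big|\sum_h\EE_\sigma A_{j,h}-\big(\EE_\sigma e_j-\EE_\pi e_j\big)\Big|\le4H/K.
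\end{equation}
Taking $\sigma=\nu$ shows that
\[
|\EE_\nu e_j|\le\sum_h\EE_\nu|A_{j,h}|+\omega+4H/K.
\]
Next let $\sigma$ be $\pi$ with its rule at step $h$ replaced by $\pi_h\{q_{j,h}\}$. This policy is in $\cP^+$ and is $H$-close to $\pi$. Only step $h$ contributes to the sum in \eqref{eq:pdl}, and by \eqref{eq:tilt} it contributes $\frac12\EE_\pi|A_{j,h}|$. Hence
\[
\EE_\pi|A_{j,h}|\le4\omega+8H/K.
\]
Substituting the last two bounds into \eqref{eq:eqm} gives
\[
V^\nu-V^\pi+3\sum_j|\EE_\nu e_j|\le3M\Big(\omega+\frac{4H}K\Big)+3MH\Big(4\omega+\frac{8H}K\Big)+\frac{50MH^2}K,
\]
which is at most $15MH\omega+86MH^2/K$.\qed

\subsection{Proof of Theorem~\ref{thm:bilinear}}\label{app:bilinear}
Take an $\alpha$-independent sequence for $(\cE_h^i,\cM_{\Pi,h})$ with $\alpha\ge1/K$ and length $m\le K$. Let $X_j$ and $W_j$ be its vectors, and put $\Sigma_j=(2B_WK)^{-2}I+\sum_{l<j}X_lX_l^\top$. Then $\|W_j\|_{\Sigma_j}^2\le K^{-2}+\alpha^2\le2\alpha^2$, while $|\langle W_j,X_j\rangle|>\alpha$. Cauchy--Schwarz gives $\|X_j\|_{\Sigma_j^{-1}}^2>1/2$. By the matrix determinant lemma,
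\[
\gamma\ge\sum_{j\le m}\log\big(1+\|X_j\|_{\Sigma_j^{-1}}^2\big)\ge m\log(3/2).
\]
Thus $\min\{d_\Pi,K\}\le1+3\gamma$. If $d_\Pi\le K$, apply Theorem~\ref{thm:main}. Otherwise use $\Reg(K)\le nRK$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Let $(z_k,s_k')$ be the step-$h$ transition of episode $k$, and put $\xi_k=v(s_k')-(\PP_hv)(z_k)$. For $f\in\cN_h^i$, let $e=f-\cT_h^{i,p}g$, so that $|e|\le R$. Define
\[
Y_k(f)=e(z_k)^2-2e(z_k)\xi_k,\qquad S_T(f)=\sum_{k\le T}Y_k(f).
\]
Then $L_h^i(f,v;\cD^T)=S_T(f)-\min_{f'}S_T(f')$.

Given the earlier episodes and $z_k$, the variable $\xi_k$ is centered and lies in an interval of length $R$. Hoeffding's lemma gives
\[
\EE\big[\exp(-Y_k(f)/R^2)\mid\text{past},z_k\big]\le\exp\Big(-\frac{e(z_k)^2}{2R^2}\Big)\le1-\frac{e(z_k)^2}{4R^2}.
\]
Averaging over $z_k$ shows that $\exp\big(R^{-2}(\frac14\sum_{k\le T}\EE_{\pi^k}[e^2]-S_T(f))\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-N\exp(-\iota)$,
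\[
S_T(f)\ge\tfrac14\sum_{k\le T}\EE_{\pi^k}[e^2]-R^2\iota\qquad\text{for all $f$ and $T$.}
\]
For $f^\circ=\hT_h^{i,p}g$ we have $|Y_k(f^\circ)|\le K^{-2}+2R/K$, so $S_T(f^\circ)\le3R^2$. Its loss is therefore at most $3R^2+R^2\iota\le\beta$, which is (a). If $f$ has loss at most $\beta$, then $S_T(f)\le\beta+3R^2$. Hence $\sum_{k\le T}\EE_{\pi^k}[e^2]\le4(\beta+3R^2+R^2\iota)\le8\beta$, which is (b).\qed

\section{Technical Tools}
All functions below are bounded by $R$ in absolute value. A \emph{scale} is one of the $\Lambda$ numbers $\alpha=2^l/K$ with $0\le l<\Lambda$. The intervals $(\alpha,2\alpha]$ cover $(1/K,R]$.

The first lemma is a nonlinear analogue of a barycentric spanner \cite{AK}.

\begin{lemma}[Sparse Domination]\label{lem:span}
Suppose that $\dim(\cE,\cM)\le d$ and $\cC\subseteq\cE$. There are $e_1,\dots,e_m\in\cC$, with $m\le2d\Lambda$, such that
\[
|\mu(e)|\le1/K+3\sum_{j\le m}|\mu(e_j)|\qquad\text{for all }e\in\cC\text{ and }\mu\in\cM.
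\]
\end{lemma}
\begin{proof}
Start with the empty list. While the conclusion fails, append a violating pair $(\mu_j,e_j)$, so that $|\mu_j(e_j)|>1/K+3\sum_{l<j}|\mu_j(e_l)|$.

At any point of this process, fix a scale $\alpha$ and let $I=\{j:|\mu_j(e_j)|\in(\alpha,2\alpha]\}$. For $j\in I$ we have $\sum_{l<j}\mu_j(e_l)^2\le(2\alpha/3)^2\le\alpha^2/2$. Summing over $j$ and exchanging the order of summation gives
\[
\sum_{l\in I}\ \sum_{j\in I,\,j>l}\mu_j(e_l)^2\le|I|\alpha^2/2.
\]
So at least half of the indices $l\in I$ have inner sum at most $\alpha^2$. Listed in \emph{decreasing} order, their pairs form an $\alpha$-independent sequence. Thus $|I|\le2d$, and the process stops after at most $2d\Lambda$ steps.
\end{proof}

The next lemma is the bucketing argument of \cite{RV,DMZZ}, extended to policies with correlated rules.

\begin{lemma}\label{lem:sum}
Suppose that $\dim(\cE,\cM_{\Pi,h})\le d$. Let $(\sigma^k,e_k)$ be a sequence of at most $K$ pairs, where each $\sigma^k$ is an arbitrary policy and $e_k\in\cE$. If $\sum_{u<k}\EE_{\sigma^u}[e_k^2]\le B$ for all $k$, then
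\[
\sum_k|\EE_{\sigma^k}e_k|\le1+2dR+\log(RK)\sqrt{2dBK}.
\]
\end{lemma}
\begin{proof}
For each $k$, draw a deterministic policy by sampling an action from $\sigma^k$ independently for every step and state. This policy lies in $\Pi$. Let $\mu_k\in\cM_{\Pi,h}$ be its step-$h$ law. The mean of $\mu_k$ is the step-$h$ law of $\sigma^k$. By Jensen's inequality, $Z=\sum_k\sum_{u<k}\mu_u(e_k)^2$ has mean at most $BK$.

Fix a realization and $\alpha\ge1/K$, and let $I_\alpha=\{k:|\mu_k(e_k)|>\alpha\}$. Go through $I_\alpha$ in order. Put $k$ into the first bucket whose current members $u$ satisfy $\sum_u\mu_u(e_k)^2\le\alpha^2$. Each bucket is $\alpha$-independent, so it has at most $d$ members. An index placed in bucket number $b$ contributes at least $(b-1)\alpha^2$ to $Z$. Among the indices in $I_\alpha$, the $x$-th smallest bucket number is at least $x/d$. Therefore
\[
Z\ge\alpha^2\Big(\frac{|I_\alpha|^2}{2d}-|I_\alpha|\Big),\qquad\text{and so}\qquad|I_\alpha|\le2d+\frac{\sqrt{2dZ}}\alpha.
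\]
It follows that
\[
\sum_k|\mu_k(e_k)|\le1+\int_{1/K}^R|I_\alpha|\,d\alpha\le1+2dR+\log(RK)\sqrt{2dZ}.
\]
Take expectations and apply Jensen's inequality to both sides.
\end{proof}

\begin{lemma}[Counting Phases]\label{lem:count}
Let $\cE$ be a class on a countable set, with $0\in\cE$ and $\dim(\cE,\cM_\Delta)\le D$. Let $\mu_1,\dots,\mu_J$ be finite measures, let $B>0$, and put
\[
b_j(z)=\sup\Big\{|e(z)|:e\in\cE,\ \sum_{l<j}\mu_l(e^2)\le B\Big\}.
\]
If $\mu_j(b_j^2\mathbf 1\{b_j>1/K\})\ge8\Lambda B$ for every $j$, then $J\le2D\Lambda$.
\end{lemma}
\begin{proof}
For each $j$, the points with $b_j\in(\alpha,2\alpha]$ contribute at least $8B$ for some scale $\alpha$. For that scale, $\mu_j(b_j>\alpha)\ge2B/\alpha^2$. Fix a scale, and let $I$ be the set of $j$ for which this last inequality holds.

Independently for $j\in I$, draw $z_j$ from the normalized restriction of $\mu_j$ to $\{b_j>\alpha\}$. As a function of $z_j$ alone, choose $e_j\in\cE$ with $|e_j(z_j)|>\alpha$ and $\sum_{l<j}\mu_l(e_j^2)\le B$. By independence,
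\[
\EE\Big[\sum_{l\in I,\,l<j}e_j(z_l)^2\ \Big|\ z_j\Big]\le\frac{\alpha^2}{2B}\sum_{l<j}\mu_l(e_j^2)\le\frac{\alpha^2}2.
\]
By Markov's inequality, the sum inside is at most $\alpha^2$ with probability at least $1/2$. So in some realization this holds for at least $|I|/2$ indices. Their point masses and functions form an $\alpha$-independent sequence, whence $|I|\le2D$. Summing over the scales completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{APP} Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. Preprint, 2020.
\bibitem{AK} B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
\bibitem{Bar} A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
\bibitem{CK} P. Cisneros-Velarde, S. Koyejo. Finite-sample guarantees for Nash Q-learning with linear function approximation. arXiv:2303.00177.
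\bibitem{CZD} Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. arXiv:2302.03673.
\bibitem{DCD} Y. Dai, Q. Cui, S. Du. Refined sample complexity for Markov games with independent linear function approximation. COLT, 2024.
\bibitem{DMZZ} C. Dann, M. Mohri, T. Zhang, J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
\bibitem{DL} L. Devroye, G. Lugosi. Lower bounds in pattern recognition and learning. Pattern Recognition, 1995.
\bibitem{Du} S. Du et al. Bilinear classes: a structural framework for provable generalization in RL. ICML, 2021.
\bibitem{FFGR} D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. COLT, 2023.
\bibitem{GM} N. Golowich, A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
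\bibitem{HLWY} B. Huang, J. Lee, Z. Wang, Z. Yang. Towards general function approximation in zero-sum Markov games. ICLR, 2022.
\bibitem{JLM} C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815.
\bibitem{JLY} C. Jin, Q. Liu, T. Yu. The power of exploiter: provable multi-agent RL in large state spaces. arXiv:2106.03352.
\bibitem{LDZG} X. Li, Q. Di, Q. Zhao, Q. Gu. Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
\bibitem{LWGJS} Q. Liu, G. Weisz, A. Gy\"orgy, C. Jin, C. Szepesv\'ari. Optimistic natural policy gradient: a simple efficient policy optimization framework for online RL. arXiv:2305.11032.
\bibitem{LYBJ} Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
\bibitem{Ni} C. Ni et al. Representation learning for general-sum low-rank Markov games. Preprint, 2022.
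\bibitem{RV} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{WSY} R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. arXiv:2005.10804.
\bibitem{WLBJ} Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: provably efficient decentralized multi-agent RL with function approximation. COLT, 2023.
\bibitem{XCWY} Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
\bibitem{XLWY} N. Xiong, Z. Liu, Z. Wang, Z. Yang. Sample-efficient multi-agent RL: an optimization perspective. ICLR, 2024. arXiv:2310.06243.
\bibitem{YDXC} T. Yang, B. Dai, L. Xiao, Y. Chi. Incentivize without bonus: provably efficient model-based online multi-agent RL for Markov games. arXiv:2502.09780.
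\bibitem{ZBJ} Y. Zhang, Y. Bai, N. Jiang. Offline learning in Markov games with general function approximation. arXiv:2302.02571.
\end{thebibliography}
\end{document}
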